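# The price of a prediction: asymptotically exact limits on inter-update times in event-triggered control of Lipschitz plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered predictive controller can postpone its next update by spending more effort on its prediction. We determine how much time this effort buys in the worst case. The dynamics are assumed only to be bounded and Lipschitz, and a deterministic controller accesses them through pointwise evaluations. An update occurs when the $p$-norm of the prediction error reaches a threshold. For every $p$ and every state dimension $n\ge2$, we find the longest inter-update time that a given number of evaluations can guarantee. The answer is exact in the limit of a small threshold with proportionally small noise. For a given constant or slowly varying input, a midpoint rule on a graded mesh attains it. No algorithm does better, even if derivatives are free. In the one-norm the answer is an optimally weighted Gronwall bound. In the Euclidean norm, without noise and for long inter-update times, that bound demands about 2.43 times more evaluations than are needed. With exact measurements and growing dimension, the same curve limits the long-run update rate of controllers that store all their past evaluations.

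## I. Introduction

Predictions are not free. A model-based event-triggered controller runs in open loop until the measured state departs from the predicted one [2]. For a nonlinear plant the prediction is computed numerically, and part of the departure is numerical error. The inter-update time (IUT) therefore depends on the computation spent at each update.

Faqir and Kerrigan [1] made this dependence explicit for nonlinear model predictive control. For bounded Lipschitz dynamics, they bound the IUT from below using the residuals of a collocation solution, and infer a trade-off between the cost and the frequency of updates. They point out that their bound is not tight, and that knowledge of the discretization could improve it. We ask how far such improvements can go. One could change the mesh, the nodes or the error estimate, or reuse earlier solutions. To cover all of these options, we count evaluations of the dynamics and leave every other operation free.

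Existing limits for event-triggered control concern transmitted bits [3], and operation counts are available for particular implementations [4]. The closest work is on the complexity of initial-value problems. Kacewicz [5] determined the order of the smallest error obtainable from $N$ evaluations, which for one bounded derivative is $1/N$. The order does not determine an IUT, since one also needs to know how the constant grows with the prediction time. The standard lower-bound estimate, recalled in [6], does not capture this growth. Adaptive meshes are known to be optimal in rate, or up to a factor, within given families of methods [7]–[9]. We know of no earlier result giving the exact constant over all algorithms.

We obtain this constant for every $p$-norm, in the limit of a small threshold $\Delta$ with noise bounds proportional to $\Delta$. For example, let the dynamics have Lipschitz constant $L_x$ and bound $L_f$, and let $\hat v$ and $\hat\theta$ bound the disturbance and the measurement noise. In the one-norm, the best IUT $\tau$ that $N$ evaluations can guarantee is asymptotically the solution of
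$$
\Delta=\hat\theta\,(1+\mathrm e^{L_x\tau})+\frac{\hat v}{L_x}(\mathrm e^{L_x\tau}-1)+\frac{L_f}{L_xN}(\mathrm e^{L_x\tau/2}-1)^2. \tag{1}
$$
The Euclidean answer is different. A single Lipschitz constant limits both the creation of new error and the growth of old error, and in that norm the two cannot be extremal together.

Our impossibility proofs use two classical devices. One is to perturb a function away from the points where it was evaluated [10]. The other is to fix the problem only after seeing the queries, using a direction that they have left unexplored [11]. The new steps are an error estimate that replaces the Gronwall argument, a planar plant that matches it, and an accounting argument that extends over infinitely many updates.

The results are worst-case statements about deterministic schemes. Smoother dynamics [5] or randomization [12] allow better orders. Our limits count all evaluations, including those made by an optimizer. The matching scheme only predicts the response to a given input, and optimizing that input may cost more.

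Section II states the problem and defines the trade-off curve. Section III attains the curve, and Section IV shows that it cannot be exceeded. Section V treats long-run rates. Section VI evaluates the curve for the usual norms and compares it with [1].

## II. Preliminaries

We study the plant
$$
\dot x=f(x,u)+v,\qquad y=x+\theta,
$$
with $x\in\mathbb R^n$, $n\ge2$, $\|v(t)\|\le\hat v$ and $\|\theta(t)\|\le\hat\theta$. Throughout, $\|\cdot\|$ is the $p$-norm for some $1\le p\le\infty$. The diagonally weighted norms of [1] reduce to this case by scaling, if all constants are measured in the weighted norm. The input set is arbitrary except in Section V. The class $\mathcal F$ consists of all continuous $f$ with
$$
\|f(x_1,u)-f(x_2,u)\|\le L_x\|x_1-x_2\|,\qquad \|f(x,u)\|\le L_f .
$$
We write $(a)_+:=\max\{a,0\}$.

### A. Triggering with a Budget

A *scheme* is a deterministic procedure that knows these constants and a threshold $\Delta>2\hat\theta$. It may evaluate $f$ at any point and at any time, finitely often in bounded time, using everything it has learned so far. Offline evaluations are counted at time zero. It receives $y$ only at the update times $0=t_0^u<t_1^u<\cdots$. Between updates it generates a measurable input and a continuous prediction $\tilde x$. The next update occurs as soon as
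$$
\|\tilde x(t)-y(t)\|\ge\Delta, \tag{2}
$$
or earlier if the scheme requests one. Self-triggered schemes are thus included.

**Problem 1 (Best minimum IUT).** Consider schemes that make at most $N$ evaluations between consecutive updates, however late these occur. Find the supremum $\tau^*(N)$ of the times $\tau$ for which some such scheme guarantees $t_{i+1}^u-t_i^u\ge\tau$ for all $i$, all $f\in\mathcal F$, all initial states and all admissible $v,\theta$.

From now on we measure time in units of $1/L_x$ and the state in units of $\Delta$. This gives
$$
L_x=\Delta=1,\qquad L_f=1/\varepsilon,
$$
where $\varepsilon=L_x\Delta/L_f$ in the original units. We let $\varepsilon\to0$ with the scaled bounds $\hat v\ge0$ and $0\le\hat\theta<1/2$ fixed.

### B. Geometry of the Triggering Norm

Define a norm on $\mathbb R^2$ by
$$
\rho(e,s):=\begin{cases}(|e|^p+|s|^p)^{1/p},&1\le p\le2,\\[2pt] \big(\tfrac12|e+s|^p+\tfrac12|e-s|^p\big)^{1/p},&2<p<\infty,\\[2pt] |e|+|s|,&p=\infty.\end{cases}
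$$
It depends only on $|e|$ and $|s|$, is nondecreasing in both, and satisfies $\sqrt{e^2+s^2}\le\rho(e,s)\le|e|+|s|$. The function $\rho(1,\cdot)-1$ is the modulus of smoothness of $\ell_p$ [13]. We need the following standard facts.

**Lemma 1.**

(a) $\|x+x'\|+\|x-x'\|\le2\rho(\|x\|,\|x'\|)$ for all $x,x'$.

(b) Let $d$ be the largest power of two with $d\le n$. There are vectors $b_0,\dots,b_{d-1}$ and linear functionals $\xi_0,\dots,\xi_{d-1}$ with $\xi_j(b_k)=\delta_{jk}$ such that, for $j\ge1$,
$$
\|eb_j+sb_0\|=\rho(e,s),\qquad \rho(\xi_j(x),\xi_0(x))\le\|x\|,\qquad \sum_k\xi_k(x)^2\le\|x\|^2 .
$$

*Proof.* (a) For $p=\infty$ use the triangle inequality. Otherwise, bound the mean of the two norms by their $p$-mean. For $p\le2$, sum the scalar inequality
$$
\tfrac12|a+b|^p+\tfrac12|a-b|^p\le(a^2+b^2)^{p/2}\le|a|^p+|b|^p
$$
over the coordinates. For $p>2$, apply Hanner's inequality [14],
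$$
\|x+x'\|^p+\|x-x'\|^p\le(\|x\|+\|x'\|)^p+\big|\|x\|-\|x'\|\big|^p .
$$

(b) For $p\le2$ take coordinate vectors and coordinates. For $p>2$, let $H_j$ be the rows of a $d\times d$ Hadamard matrix with $H_0=(1,\dots,1)$, padded with zeros. Put $b_j=d^{-1/p}H_j$ and $\xi_j(x)=d^{1/p-1}H_j\cdot x$. The first claim holds because $H_j$ has equally many entries of each sign. The map $x\mapsto\xi_0(x)b_0+\xi_j(x)b_j$ averages $x$ over each of these two sets of entries and discards the rest, so it does not increase the norm. The last claim follows from orthogonality and Hölder's inequality. ∎

### C. The Trade-off Curve

The curve has a parameter $\lambda>0$. One may read $\varepsilon\lambda$ as the price of an evaluation in units of time, and $e$ below as the current error bound. Put
$$
A(r,e):=\int_{\mathbb R}\big(r-\rho(e,s)\big)_+\,ds .
$$
For $e\ge0$, define $r=r(e)>e$ and $\ell=\ell(e)>0$ by
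$$
A(r,e)=\lambda(\hat v+r),\qquad \rho(e,\ell/2)=r. \tag{3}
$$
It follows that
$$
J(e):=\int_{-\ell/2}^{\ell/2}\big(\hat v+\rho(e,s)\big)\,ds=(\hat v+r)(\ell-\lambda). \tag{4}
$$
The scaled work and the time along the curve are
$$
W(\lambda):=\int_{\hat\theta}^{1-\hat\theta}\frac{de}{J(e)},\qquad T(\lambda):=\int_{\hat\theta}^{1-\hat\theta}\frac{\ell(e)}{J(e)}\,de. \tag{5}
$$
We also set $R:=r(1)+1$.

**Lemma 2.** The functions $r,\ell,J$ are well defined and continuous in $(\lambda,e)$. Moreover, $r$ is nondecreasing in $e$, and $\lambda<\ell\le2r$. The function $T$ is continuous, and $W$ is a decreasing bijection of $(0,\infty)$.

*Proof.* On $r>e$, the function
$$
\frac{A(r,e)}{\hat v+r}=\int_{\mathbb R}\Big(1-\frac{\hat v+\rho(e,s)}{\hat v+r}\Big)_+ds
$$
is continuous, nonincreasing in $e$, and strictly increasing in $r$ from $0$ to $\infty$. This gives the claims about $r$. The convex function $\rho(e,\cdot)$ has a strict minimum at zero, so $\ell$ is well defined and continuous. We have $\ell\le2r$ because $\rho(e,s)\ge|s|$, and $\ell>\lambda$ by (4). For each $e$, both $\ell$ and $J$ increase strictly from $0$ to $\infty$ with $\lambda$. The remaining claims follow from (5) and monotone convergence. ∎

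## III. Attainable Minimum IUT

Place the last update at $t_0=0$. Fix $\lambda>0$ and $\omega\ge0$, and put $c_1:=\hat v+\omega+1+R$ and $c:=2R\omega+2R^2c_1$. Starting from $e_0=\hat\theta$, compute a mesh offline by
$$
h_k=\varepsilon\ell(e_k),\qquad t_{k+1}=t_k+h_k,\qquad e_{k+1}=e_k+\varepsilon J(e_k)+c\varepsilon^2 .
$$
Let $K$ be the largest index with $e_K<1-\hat\theta$.

On each segment $(t_k,t_{k+1})$ with $k<K$, the input has a constant value $u_k$. The prediction starts at $\tilde x(0)=y(0)$ and has slope $F_k=f(q_k,u_k)$ on this segment, where
$$
\|q_k-\tilde x(t_k+h_k/2)\|\le\omega\varepsilon. \tag{6}
$$
Midpoint collocation satisfies (6) with $\omega=0$, for any inputs $u_k$.

**Theorem 1 (Graded midpoint prediction).** Let $\varepsilon\le1$ and $f\in\mathcal F$. Under (6), condition (2) is not met on $[0,t_K]$. As $\varepsilon\to0$, we have $\varepsilon K\to W(\lambda)$ and $t_K\to T(\lambda)$.

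*Proof.* Let $\delta=x-\tilde x$, so that $\|\delta(0)\|\le e_0$. Suppose that $\|\delta(t_k)\|\le e_k$ with $k<K$, and write $\sigma=t-t_k-h_k/2$. On this segment,
$$
\|\dot\delta(t)\|\le\hat v+\|x(t)-q_k\|\le\hat v+\omega\varepsilon+\|\delta(t)+\sigma F_k\| .
$$
While $\|\delta\|\le1$, the right-hand side is at most $c_1$. Replacing $\delta(t)$ in it by $\delta(t_k)$ then changes it by at most $c_1(t-t_k)$. Since $h_k\le2R\varepsilon$,
$$
\|\delta(t)\|\le e_k+c\varepsilon^2+\int_{-h_k/2}^{h_k/2}\big(\hat v+\|\delta(t_k)+\sigma F_k\|\big)\,d\sigma .
$$
Pair $\sigma$ with $-\sigma$ and apply Lemma 1(a), using $\|F_k\|\le1/\varepsilon$. The integral is at most $\varepsilon J(e_k)$, so $\|\delta(t)\|\le e_{k+1}<1-\hat\theta$. In particular $\|\delta\|$ does not reach one, and the estimate holds on the whole segment. By induction, $\|\tilde x-y\|<1$ on $[0,t_K]$.

Finally, $\varepsilon=(e_{k+1}-e_k)/(J(e_k)+c\varepsilon)$, and $J$ is continuous and positive. Hence $\varepsilon K$ and $t_K$ converge, as Riemann sums, to the integrals (5). ∎

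Condition (6) can be met without solving an equation. Put $q_{-1}=\tilde x(0)$ and $F_{-1}=f(q_{-1},u_0)$, and choose
$$
q_k=\tilde x(t_k)+\tfrac12h_kF_{k-1}. \tag{7}
$$
Then $\|q_k-q_{k-1}\|\le4R$. Suppose the input varies slowly, in the sense that $\sup_x\|f(x,u_k)-f(x,u_{k-1})\|\le c_u$ for a constant $c_u$ independent of $\varepsilon$. The left-hand side of (6) equals $\tfrac12h_k\|F_k-F_{k-1}\|$, so (6) holds with $\omega=R(4R+c_u)$. This prediction uses $K+1$ evaluations. A constant input has $c_u=0$ for every plant.

## IV. Limit on the Minimum IUT

A scheme might try to beat Theorem 1 by evaluating $f$ beside the predicted path, where the true state could be. The next lemma identifies a lateral growth rate at which such evaluations are worth no more than those on the path. Define
$$
\alpha(e):=\frac2\ell\int_0^{\ell/2}\partial_e\rho(e,s)\,ds,\qquad \ell=\ell(e),
$$
with the right derivative at $e=0$.

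**Lemma 3.** The function $\alpha$ is continuous with values in $[0,1]$, and $r'(e)=\alpha\ell/(\ell-\lambda)$ for $e>0$. For all $e\ge0$ and $\zeta\in\mathbb R$,
$$
A\big(r(e)+\alpha(e)(\zeta-e),\,\zeta\big)\le\lambda\big(\hat v+r(e)\big). \tag{8}
$$

*Proof.* On $\{e\ge0,\ s>0\}$ the function $\rho$ is continuously differentiable, with $0\le\partial_e\rho\le1$. This gives the first claim. The second follows by implicit differentiation of (3), since $\partial_rA=\ell>\lambda$ and $\partial_eA=-\alpha\ell$.

Because $\rho$ is a norm,
$$
\rho(\zeta,s')\ge\zeta\,\partial_e\rho(e,s)+s'\,\partial_s\rho(e,s), \tag{9}
$$
with equality at $(\zeta,s')=(e,s)$. Let $\langle\cdot\rangle$ denote the mean over $0<s<\ell/2$, and put $\Phi=\langle\rho(e,s)\rangle$. Integration by parts gives $\langle s\,\partial_s\rho\rangle=r-\Phi$. Averaging the equality case of (9) then gives $r-\alpha e=2(r-\Phi)$.

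The integrand defining the left-hand side of (8) is positive on an interval $|s|<k\ell/2$, for some $k\ge0$. By (9) with $s'=ks$, that left-hand side equals
$$
k\ell\,\big\langle r+\alpha(\zeta-e)-\rho(\zeta,ks)\big\rangle\le k(2-k)\,\ell(r-\Phi)\le\ell(r-\Phi)=A(r,e).
$$
Now apply (3). ∎

In Theorems 2 and 3, an evaluation may return the germ of $f$ at the chosen state, for all inputs. Any derivatives that exist there are therefore free.

**Theorem 2 (Limit for all schemes).** Let $n\ge2$, $\lambda>0$ and $0<m<W(\lambda)$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. For every scheme with budget $N\le m/\varepsilon$, some $f\in\mathcal F$, initial state and admissible $v,\theta$ give $t_1^u\le T(\lambda)$.

*Proof.* We construct two plants that give the scheme the same answers, but whose outputs are at least two apart at time $T=T(\lambda)$.

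*Reference solution.* Let $e(t)$ solve $\dot e=J(e)/\ell(e)$ with $e(0)=\hat\theta$. Then $e(T)=1-\hat\theta$. Regard $r,\ell,\alpha$ as functions of time along this solution, and put
$$
\kappa=r-\alpha e\in(0,R],\qquad w=\frac1{\hat v+r}\le\frac2\lambda .
$$
By (4), (5) and Lemma 3,
$$
\dot w=-\alpha w,\qquad w\dot e=1-\frac\lambda\ell,\qquad \int_0^T\frac{dt}{\ell}=W(\lambda). \tag{10}
$$
Fix a small $\gamma\in(0,1)$. Choose Lipschitz functions $\bar\alpha:\mathbb R\to[0,1-\gamma/2]$ and $\bar\kappa:\mathbb R\to[0,R]$ that are within $\gamma$ of $\alpha$ and $\kappa$ on $[0,T]$. Below, $\varepsilon$ is sufficiently small given $\gamma$. The letter $C$ denotes constants independent of $\gamma$, $\varepsilon$ and the scheme.

*The two plants.* Write $z=\xi_1(x)$, $a=\xi_0(x)$ and $V=1/\varepsilon-R-1$. By Lemma 1(b), the plant
$$
f(x,u)=Vb_0+g(z,a)\,b_1
$$
belongs to $\mathcal F$ if $|g|\le R+1$ and $g$ is 1-Lipschitz with respect to $\rho$. Start from
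$$
g_0(z,a)=\bar\alpha(a/V)\operatorname{sat}(z),
$$
where sat is the projection onto $[-1,1]$. Run the scheme on this plant from $y(0)=0$ until time $T$, ignoring (2). If it requests an update, we are done. Otherwise let $Q$ be its set of evaluation points, with coordinates $(z_q,a_q)$, and define
$$
g_+=\max\Big\{g_0,\ \min\Big\{g_0+\bar\kappa(a/V),\ \min_{q\in Q}\big[g_0(z_q,a_q)+\rho(z-z_q,a-a_q)\big]\Big\}-\gamma\Big\}.
$$
For small $\varepsilon$, both $g_0$ and $g_0+\bar\kappa(a/V)$ are 1-Lipschitz, because their slopes in $z$ are at most $1-\gamma/2$ and their slopes in $a$ tend to zero. Hence $g_+$ is 1-Lipschitz, and $|g_+|\le R+1$. Also, $g_+=g_0$ within distance $\gamma/2$ of each $q\in Q$.

Apply the same construction to the points $(-z_q,a_q)$, call the result $\hat g$, and put $g_-(z,a)=-\hat g(-z,a)$. Since $g_0$ is odd in $z$, the function $g_-$ also equals $g_0$ near $Q$.

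*Their trajectories.* For $g_+$, take $x(0)=\hat\theta b_1$ and $v=\hat vb_1$. Then $x(t)=Vtb_0+z(t)b_1$. Since $g_+\ge g_0$, the function $z$ is nonnegative and nondecreasing. We claim that $z(T)\ge1-\hat\theta$.

Suppose not, so that $0\le z\le1$ on $[0,T]$. With $\bar z_q=\operatorname{sat}(z_q)$ we have $|z-z_q|\ge|z-\bar z_q|$. Therefore
$$
\dot z\ge\hat v+\alpha z+\kappa-3\gamma-\sum_{q\in Q}D_q(t), \tag{11}
$$
where
$$
D_q(t):=\big(\bar\alpha(t)z+\bar\kappa(t)-\bar\alpha(a_q/V)\bar z_q-\rho(z-\bar z_q,Vt-a_q)\big)_+ .
$$
The term $D_q$ vanishes unless $|Vt-a_q|<R+2$, which defines a time window of length at most $C\varepsilon$. If this window meets $[0,T]$, fix a time $t_q$ in the intersection and put $\zeta=z(t_q)-\bar z_q$, so that $|\zeta|\le2$. The functions $z,\bar\alpha,\bar\kappa$ have Lipschitz constants independent of $\varepsilon$. On the intersection we thus have
$$
D_q(t)\le\big(\kappa(t_q)+\alpha(t_q)\zeta-\rho(\zeta,Vt-a_q)\big)_++4\gamma .
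$$
By (8), the time integral of the first term is at most $\lambda/(Vw(t_q))$. By (10), $w(t)\le w(t_q)\exp|t-t_q|$. Hence, wherever $q$ lies,
$$
\int_0^TwD_q\,dt\le\varepsilon(\lambda+C\gamma).
$$
Combining (10) and (11) gives
$$
\frac{d}{dt}\big[w(z-e)\big]=w\big[\dot z-\dot e-\alpha(z-e)\big]\ge\frac\lambda\ell-3\gamma w-\sum_{q\in Q}wD_q .
$$
Since $z(0)=e(0)$ and $|Q|\le m/\varepsilon$, integration yields
$$
w(T)\big(z(T)-e(T)\big)\ge\lambda\big(W(\lambda)-m\big)-C\gamma .
$$
This is positive for small $\gamma$, a contradiction that proves the claim. By symmetry, $g_-$ with $x(0)=-\hat\theta b_1$ and $v=-\hat vb_1$ gives $z(T)\le-(1-\hat\theta)$.

*The update.* For $g_\pm$, let $\theta$ vary linearly from $\mp\hat\theta b_1$ at time zero to $\pm\hat\theta b_1$ at time $T$. Both plants have $y(0)=0$ and return the same answers, so the scheme makes the same prediction for both until an update occurs. Their outputs at time $T$ are at least two apart. For one of them, (2) is therefore met by time $T$. ∎

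Theorems 1 and 2 together solve Problem 1 asymptotically.

**Corollary 1.** Fix $n\ge2$ and $\lambda>0$. If $\varepsilon\to0$ and $\varepsilon N\to W(\lambda)$, then $\tau^*(N)\to T(\lambda)$.

*Proof.* Take $0<\lambda_1<\lambda<\lambda_2$. By Lemma 2, the prediction (7) with parameter $\lambda_2$ and a constant input eventually fits the budget. Thus $\liminf\tau^*(N)\ge T(\lambda_2)$. Theorem 2 gives $\limsup\tau^*(N)\le T(\lambda_1)$. Let $\lambda_1,\lambda_2\to\lambda$. ∎

Since $W$ is onto, this covers every positive limit of $\varepsilon N$.

There is no conflict with bounds that assume the residual integrals are known, as in [1]. The evaluations needed to bound those integrals belong to the budget. The proof also shows that a benign plant need not allow a cheap guarantee. If a self-triggered rule is sound on $\mathcal F$, it cannot announce an IUT above $T(\lambda)$ even on $g_0$, since its data do not exclude $g_\pm$.

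## V. Long-run Update Rates

Theorem 2 produces one short interval, on a plant that ignores its input. A controller might still do better on average by steering the plant, storing evaluations, or evaluating far ahead. We now exclude this in high dimension.

In this section $\hat\theta=0$, and the input set is the unit ball of $\mathbb R^n$. Let $N_e(t)$ and $N_u(t)$ count the evaluations and updates in $[0,t]$, including the initial update. Using (4), define
$$
G(\lambda):=\int_0^1\frac{de}{\hat v+r(e)}=T(\lambda)-\lambda W(\lambda).
$$

**Theorem 3 (Evaluations and updates).** For each $\lambda>0$ there are $C,\varepsilon_0>0$, depending only on $\lambda,\hat v,p$, with the following property. For every $n\ge2$, $\varepsilon\le\varepsilon_0$ and every scheme, there are a single plant $f\in\mathcal F$ and an admissible disturbance such that, from $x(0)=0$,
$$
t\le\big(\lambda+C\varepsilon+Cn^{-1/2}\big)\,\varepsilon N_e(t)+\big(G(\lambda)+C\varepsilon\big)N_u(t)\qquad\text{for all }t\ge0. \tag{12}
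$$

*Proof.* We use plants
$$
f(x,u)=Vb_0+g(x)+(R+\hat v)u,\qquad V=1/\varepsilon-2R-\hat v,
$$
where $g$ is 1-Lipschitz, $\|g\|\le R$ and $\xi_0(g)=\xi_0(v)=0$. These belong to $\mathcal F$, and the input is strong enough to cancel $g+v$. The coordinate $a(t)=\xi_0(x(t))$ depends only on the input. It increases at a rate of at least $V_-:=V-R-\hat v$, which exceeds $1/(2\varepsilon)$ for small $\varepsilon$.

Put $a_i=a(t_i^u)+R$. We construct $g$ one slab $a_i<\xi_0<a_{i+1}$ at a time. At update $i$ we have a field $g_i$ that vanishes for $\xi_0\ge a_i$ and is consistent with all answers and the trajectory so far. Initially $g_0=0$. Write
$$
\lambda'=\lambda+C\varepsilon+Cn^{-1/2},\qquad G'=G(\lambda)+4R\varepsilon,
$$
where $C\ge4R$ is fixed below.

*A deadline.* Run the scheme from $t_i^u$ with the field $g_i$ and $v=0$, ignoring (2), and call the trajectory $x^0$. If the scheme requests an update, continue this run with constant input and prediction and no evaluations. Let $Q(t)$ be the set of points evaluated during $[0,t]$ that satisfy $a_i<\xi_0(q)<a(t)+R$. Define
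$$
B(t)=t_i^u+G'+\lambda'\varepsilon|Q(t)|,\qquad \bar t=\inf\{t\ge t_i^u: t>B(t)\}.
$$
Then
$$
t\le B(t)\qquad\text{for }t_i^u\le t<\bar t. \tag{13}
$$
If $\bar t=\infty$, keep $g_{i+1}=g_i$ and $v=0$. Otherwise $\bar t\ge B(\bar t)$, because $B$ is nondecreasing. In that case we force an update by time $\bar t$.

*Candidate plants.* Let $P$ be the finite set of all points evaluated during $[0,\bar t]$, and put
$$
\chi(x)=\big(\min\{R,\ \operatorname{dist}(x,P),\ \xi_0(x)-a_i\}-\varepsilon\big)_+ . \tag{14}
$$
For $1\le j<d$, consider the fields $g_i\pm\chi b_j$. They are 1-Lipschitz and bounded by $R$, since the two summands are supported on opposite sides of the hyperplane $\xi_0=a_i$ and vanish on it. They equal $g_i$ near $P$, so they return the same answers.

Switch on the disturbance $\pm\hat vb_j$ when $a(t)$ reaches $a_i$. The trajectory is $x=x^0\pm e(t)b_j$, where $e=0$ until that time and $\dot e=\hat v+\chi(x)$ afterwards. Here $e$ depends on $j$ and on the sign. We claim that, for some $j$, both signs give $e(\bar t)\ge1$.

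Consider a candidate with $e(\bar t)<1$. On $I=[t_i^u+4R\varepsilon,\bar t]$ we have $a(t)\ge a_i+R$, and every point of $P\setminus Q(\bar t)$ is at distance at least $R$ from $x(t)$. Since $r=r(e(t))\le R-\varepsilon$,
$$
\frac{\dot e}{\hat v+r}\ge1-\sum_{q\in Q(\bar t)}D_q,\qquad D_q:=\frac{(r+\varepsilon-\|x-q\|)_+}{\hat v+r}.
$$
The integral of the left-hand side over $I$ is less than $G(\lambda)$. Thus
$$
\bar t<t_i^u+G'+\sum_{q\in Q(\bar t)}\int_ID_q\,dt. \tag{15}
$$

*The effect of one evaluation.* The term $D_q$ vanishes outside $I_q=\{t\in I:|a(t)-\xi_0(q)|\le R\}$, an interval of length at most $4R\varepsilon$. If $I_q$ is nonempty, let $t_q$ be its right endpoint and put $o_q=x^0(t_q)-q$. Neither depends on $j$ or on the sign.

On $I_q$ the point $x^0$ moves by at most $4R$. Hence $D_q=0$ unless $\|o_q\|\le5R+1$, and we need only consider such points. The coordinate $\xi_j(x)$ changes at a rate of at most $2(R+\hat v)$. Lemma 1(b) therefore gives, on $I_q$,
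$$
\|x(t)-q\|\ge\rho\big(e(t_q),a(t)-\xi_0(q)\big)-|\xi_j(o_q)|-O(\varepsilon).
$$
We have $\lambda/2<r(e(t))\le r_q:=r(e(t_q))$, and $(r-s)_+/(\hat v+r)$ is nondecreasing in $r$ for $s\ge0$. Consequently,
$$
D_q\le\frac{\big(r_q-\rho(e(t_q),a(t)-\xi_0(q))\big)_+}{\hat v+r_q}+\frac2\lambda\big(|\xi_j(o_q)|+O(\varepsilon)\big).
$$
Integrating and using (3),
$$
\int_ID_q\,dt\le\frac{\lambda}{V_-}+\frac{8R\varepsilon}{\lambda}\big(|\xi_j(o_q)|+O(\varepsilon)\big).
$$
The implied constants depend only on $R$ and $\hat v$.

By Lemma 1(b), the mean of $|\xi_j(o_q)|$ over $j$ is at most $(5R+1)/\sqrt{d-1}\le2(5R+1)/\sqrt n$. Choose $j$ to minimize the sum of $|\xi_j(o_q)|$ over the points under consideration. Since $1/V_-=\varepsilon(1+O(\varepsilon))$, a large enough $C$ makes the sum in (15) at most $\lambda'\varepsilon|Q(\bar t)|$, for either sign. Then (15) gives $\bar t<B(\bar t)$, a contradiction. This proves the claim.

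*Fixing the slab.* For this $j$, the two trajectories are at least two apart at time $\bar t$. For one sign, the next update therefore occurs at $t_{i+1}^u\le\bar t$. Take that candidate, and obtain $g_{i+1}$ by adding the entry $a_{i+1}-\xi_0(x)$ to the minimum in (14). This changes neither the answers nor the trajectory up to $t_{i+1}^u$, and it makes the field vanish for $\xi_0\ge a_{i+1}$. The induction continues.

The slabs are disjoint, so the fields $g_i$ converge pointwise to an admissible field $g$. Each modification vanishes along the past trajectory and within distance $\varepsilon$ of every earlier evaluation. Thus $g$ generates the run we have constructed.

Finally, (13) holds throughout $[t_i^u,t_{i+1}^u)$, where $Q(t)$ contains only points of the $i$th slab that have actually been evaluated. If there is no further update, this slab is a half-space. Sum (13) over the intervals up to time $t$, taking left limits at the updates. Each evaluation is counted at most once, which gives (12). If the updates accumulate in finite time, $N_u$ is infinite from then on and (12) is trivial. ∎

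Suppose a scheme keeps $\limsup_{t\to\infty}\varepsilon N_e(t)/t\le W/T$ on every plant. On the plant of Theorem 3,
$$
\liminf_{t\to\infty}\frac{N_u(t)}t\ge\frac{1-\lambda W/T}{G}-O(\varepsilon+n^{-1/2})=\frac1T-O(\varepsilon+n^{-1/2}).
$$
As $\varepsilon\to0$, the scheme of Section III attains the rates $W/T$ and $1/T$ without storing anything between updates. Memory therefore gives no worst-case advantage in the joint limit $\varepsilon\to0$, $n\to\infty$.

## VI. Example: One-norm and Euclidean Triggering

For $p\in\{1,\infty\}$ we have $r=e+\ell/2$ and $A=\ell^2/4$. Equations (3) and (4) give
$$
\hat v+e=\frac{\ell(\ell-2\lambda)}{4\lambda},\qquad \frac{de}{J}=\frac{2\,d\ell}{\ell^2}.
$$
Let $\ell_0,\ell_1$ be the values of $\ell$ at $e=\hat\theta$ and $e=1-\hat\theta$, and put $E=\ell_1/\ell_0$. Then $T=2\ln E$ and $W=2/\ell_0-2/\ell_1$. Hence
$$
(\hat v+1-\hat\theta)-E^2(\hat v+\hat\theta)=\tfrac12\ell_0E(E-1)=\frac{(E-1)^2}{W}.
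$$
In the original units this is (1). The optimal segment lengths grow along the horizon like $\mathrm e^{L_xt/2}$.

For the rest of the section let $\hat v=\hat\theta=0$, so that the curve above is $W=(\mathrm e^{T/2}-1)^2$. A Gronwall argument with exact weights gives this same curve in every norm. Indeed, the a priori bound on the integrated residual of a midpoint segment is $h_k^2/(4\varepsilon)$. By the Cauchy–Schwarz inequality, the minimum of $\sum_kh_k^2\mathrm e^{T-t_k}/(4\varepsilon)$ over meshes with $W/\varepsilon$ segments tends to $(\mathrm e^{T/2}-1)^2/W$.

For $p=2$, write $\ell=2e\sinh\varphi$ and $S(\varphi)=\sinh\varphi\cosh\varphi-\varphi$. Then $r=e\cosh\varphi$ and $A=e^2S(\varphi)$, which gives
$$
e=\frac{\lambda\cosh\varphi}{S(\varphi)},\qquad \frac{de}{J}=-\frac{\sinh\varphi}{\lambda\cosh^2\varphi}\,d\varphi .
$$
If $\varphi_1$ corresponds to $e=1$, the Euclidean curve is
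$$
W=\frac1{S(\varphi_1)},\qquad T=\int_{\varphi_1}^\infty\frac{2\sinh^2\varphi}{S(\varphi)\cosh\varphi}\,d\varphi .
$$
Since $S'=2\sinh^2\varphi$, integration by parts shows that, as $W\to\infty$,
$$
T-\ln W\to\int_0^\infty\frac{\sinh\varphi}{\cosh^2\varphi}\,\ln S(\varphi)\,d\varphi\approx0.888 .
$$
For long IUTs, even the optimally weighted Gronwall bound therefore demands about $\mathrm e^{0.888}\approx2.43$ times the necessary number of evaluations.

To compare with [1], we insert the same a priori residual bound into two of its estimates, on a uniform mesh. Its offline bound [1, Cor. 1] then requires $W=T^2/(4(1-T))$ and cannot reach $T=1$. Its quadrature error triggering [1, Thm. 3], with absolute errors, requires $W=T^2\mathrm e^T/4$. Table I shows how much of this work can be saved in the worst case.

**Table I.** Scaled evaluations $W=NL_x\Delta/L_f$ needed to guarantee an IUT $\tau$ without noise, as $\varepsilon\to0$ (rounded).

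| $L_x\tau$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Offline bound of [1] | 0.13 | – | – | – |
| Quadrature error triggering [1] | 0.10 | 0.68 | 7.4 | 218 |
| Best possible, $p=1,\infty$ | 0.081 | 0.42 | 3.0 | 41 |
| Best possible, $p=2$ | 0.066 | 0.30 | 1.8 | 20 |

## VII. Conclusions

For bounded Lipschitz plants and small thresholds, the curve (5) is the exact worst-case trade-off between model evaluations and the guaranteed IUT of deterministic schemes. It improves on the worst-case estimates obtained from [1], and no change of transcription, mesh refinement or error estimate can improve it further without more information about the plant. With exact measurements and in high dimension, it also governs the long-run rates of controllers with unlimited memory.

We have not determined the long-run trade-off in a fixed low dimension or with measurement noise. Our extremal plants keep moving at nearly maximal speed, so regulation near an equilibrium may be cheaper. The additional cost of optimizing the input also remains open.
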